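# ORACLE POWER IN TWO-SAMPLE AND ANOVA TESTS FOR SPARSE HIGH DIMENSIONAL MEANS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much power is lost by estimating the precision matrix when two high dimensional means differ by sparse, faint and randomly located signals. The covariance matrices are unknown and bandable. The benchmark is the Neyman–Pearson test for Gaussian data with known covariances, whose power we determine up to $o(1)$, including on the detection boundary. Given the sparsity and the signal strength, a randomized test attains this power when $\log p=o(n^{1/3})$ under a fourth moment condition, and when $\log p=o(n^{1/2})$ for Gaussian data. Lower bounds for moderately sparse signals of one sign show that no test can relax either rate. For Gaussian data with $\log p=o(n)$, we bound the loss beyond the threshold from both sides. We also give consistent tests for unknown sparsity and strength, and an extension to a fixed number of populations.

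*Key words and phrases.* ANOVA, detection boundary, Lindeberg method, power envelope, precision matrix, sparse signals.

## 1. Introduction

Genomic and financial studies often record far more variables than subjects, and the effects of interest may be both few and small. For $i=1,2$, let $X_{i1},\dots,X_{in_i}$ be an IID sample in $\mathbb R^p$ with mean $\mu_i$ and covariance $\Sigma_i$. We test

$$H_0:\mu_1=\mu_2\qquad\text{versus}\qquad H_1:\mu_1\ne\mu_2. \tag{1.1}$$

Put $n=n_1n_2/(n_1+n_2)$ and

$$\delta=\sqrt n(\mu_1-\mu_2),\qquad \Sigma=n(\Sigma_1/n_1+\Sigma_2/n_2),\qquad \Omega=\Sigma^{-1}=(\omega_{kl}).$$

Suppose that $\delta$ has $p^{1-\beta}$ nonzero entries of modulus $\sqrt{2r\log p}$. For white Gaussian noise, Ingster (1997) found the detection boundary $r=\varrho(\beta)$, where $\varrho(\beta)=\beta-1/2$ on $(1/2,3/4]$ and $\varrho(\beta)=(1-\sqrt{1-\beta})^2$ on $(3/4,1)$. The higher criticism test attains it (Donoho and Jin (2004)).

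Hall and Jin (2010) showed that multiplying the data by a known $\Omega$ strengthens the signals; see also Cai, Liu and Xia (2014) and Jin and Ke (2016). The closest work to ours is Theorem 4 of Chen, Li and Zhong (2019) (CLZ), which treats sub-Gaussian mixing data with an estimated $\Omega$ and $p=n^{1/\theta}$. Their test is consistent if $r>\varrho_{\nu,\theta}(\beta)/\underline\omega$ and powerless if $r<\varrho_{\nu,\theta}(\beta)/\bar\omega$. Here $\underline\omega$ and $\bar\omega$ are the limiting extremes of the $\omega_{kk}$, and $\nu$ describes the decay of the covariances. The curve $\varrho_{\nu,\theta}$ lies strictly above $\varrho$ for moderately sparse signals. Similar losses occur in Delaigle, Hall and Jin (2011), Zhong, Chen and Xu (2013) and Qiu (2025).

These results describe particular tests, so they do not tell us whether any loss is unavoidable. They also leave out the boundary itself, where the best power rises from the nominal level to one. For independent coordinates with a known null law, that power was studied by Ingster (1997), Cai, Jeng and Jin (2011) and Ditzhaus and Janssen (2018). The last paper shows that higher criticism has only trivial power on the boundary. Mukherjee and Sen (2020) obtained finer risk asymptotics in regression with known variance. We know of no result on the boundary power with an estimated precision matrix.

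We obtain the following results for bandable covariances and randomly located signals.

1. The power of the Gaussian Oracle test is determined up to $o(1)$. One explicit quantity $H$ decides detectability, however heterogeneous the $\omega_{kk}$ are (Theorem 1).
2. Given $(\beta,r)$, a test that does not know the covariances attains the Oracle power. It needs $\log p=o(n^{1/3})$ under a fourth moment condition, or $\log p=o(n^{1/2})$ for Gaussian data. Mixing is not assumed (Theorem 2).
3. Neither rate can be relaxed, already for positive signals with $\beta<3/4$ (Theorem 3).
4. If $(\beta,r)$ is unknown within a prescribed range and $\log p=n^{o(1)}$, one test is consistent whenever $H/\log\log p\to\infty$. For Gaussian data with $\log p=o(n)$, it suffices that $\log H$ exceed a multiple of $(\log p)^2/n+\log\log p$ (Theorem 4). Theorem 3 shows that the first term is needed.

Several ingredients are borrowed. The transformation by $\Omega$ is due to Hall and Jin (2010). Products $\prod_t(1+x_t)$ are the betting martingales of Waudby-Smith and Ramdas (2024). They also generate unbiased U-statistics of the kind used by Chen and Qin (2010) and He et al. (2021). We analyze them by Lindeberg's method (see Chatterjee (2006)). Our covariance estimator uses medians of means (see Lugosi and Mendelson (2019)), and our Gaussian pseudo-observations adapt a device of Scheffé (1943).

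Section 2 analyzes the Oracle test and Section 3 constructs the new test. Section 4 gives the lower bounds. Sections 5 and 6 treat multi-level and ANOVA tests, and Section 7 is a discussion. All proofs are in the Appendix.

## 2. The Oracle test under sparsity

Write $\ell=\log p$. We use the following conditions, whose constants do not depend on $n$.

**(A1)** $n\to\infty$, $p\ge n$, and $n_1/n_2$ is bounded away from $0$ and $\infty$.

**(A2)** $X_{ij}=\mu_i+W_{ij}$, the samples are independent, and $E(u^TW_{ij})^4\le K_0$ for every unit vector $u$.

**(A3)** The eigenvalues of $\Sigma_1$ and $\Sigma_2$ lie in $[\varepsilon_0,\varepsilon_0^{-1}]$. Their $(k,l)$ entries are at most $K_0(1+|k-l|)^{-1-\nu}$ in modulus, for some $\nu>0$.

**(A4)** Under $H_1$, $\delta$ is independent of the noise. It has $s=p^{1-\beta}$ nonzero entries of modulus $a=\sqrt{2r\ell}$ at uniformly random locations. The signs are either all positive (one-sided case) or independent and fair (two-sided case). The parameters may vary with $p$ subject to $1/2<\beta_1\le\beta\le\beta_2<1$ and $0<r\le r_1$.

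Condition (A3) is the covariance class of CLZ. Their sub-Gaussian and mixing conditions, with uniform constants, imply (A2) by Rosenthal's inequality for mixing sequences (Doukhan (1994), Section 1.4). Power is always averaged over $\delta$.

The Oracle observes $X\sim N(\delta,\Sigma)$ and knows $\Sigma$, $\beta$ and $r$. Let $\Pi(\alpha)$ be the power of its most powerful level $\alpha$ test. For Gaussian samples, no test can exceed $\Pi(\alpha)$ uniformly in the common location. Indeed, take $\mu_1=\sqrt n\,\Sigma_1\Omega\delta/n_1$ and $\mu_2=-\sqrt n\,\Sigma_2\Omega\delta/n_2$. The likelihood ratio against zero means is then that of $X=\sqrt n(\bar X_1-\bar X_2)$.

Let $\mathcal I=\{1,\dots,p\}$ in the one-sided case and $\mathcal I=\{\pm1,\dots,\pm p\}$ in the two-sided case. Let $e_k$ be the $k$th basis vector and $e_{-k}=-e_k$. Put $\omega_j=e_j^T\Omega e_j$ and $\epsilon=s/|\mathcal I|$. For $Z\sim N(0,1)$, define

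$$Y(v)=\epsilon e^{\sqrt vZ-v/2},\qquad h(v)=E\frac{Y(v)^2}{1+Y(v)},\qquad H=\sum_{j\in\mathcal I}h(a^2\omega_j). \tag{2.1}$$

The *reference experiment* has independent observations $Z_j\sim N(B_ja\sqrt{\omega_j},1)$, $j\in\mathcal I$. Under its null hypothesis all $B_j=0$. Under its alternative the $B_j$ are independent Bernoulli variables with odds $\epsilon$. Up to a constant, its log likelihood ratio is

$$F^\circ=\sum_j\log(1+Y_j^\circ),\qquad Y_j^\circ=\epsilon\exp(a\sqrt{\omega_j}Z_j-a^2\omega_j/2). \tag{2.2}$$

Let $\Pi^\circ(\alpha)$ be its best power at level $\alpha$, and let $z_\alpha=\Phi^{-1}(1-\alpha)$.

**THEOREM 1.** *Assume (A1), (A3) and (A4), and fix $\alpha\in(0,1)$.*

*(a) $\Pi(\alpha)=\Pi^\circ(\alpha)+o(1)$.*

*(b) The Oracle's minimal sum of type I and II errors tends to $1$ if and only if $H\to0$. It tends to $0$ if and only if $H\to\infty$.*

*(c) If $\limsup(3r\max_k\omega_k-\beta)<0$, then $H\sim\epsilon^2\sum_jp^{2r\omega_j}$ and $\Pi(\alpha)=\Phi(\sqrt H-z_\alpha)+o(1)$.*

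Thus dependence affects the limiting power only through the diagonal of $\Omega$. For independent coordinates, (b) is a form of Theorem 2.1 of Ditzhaus and Janssen (2018). Lemma 1 in the Appendix gives

$$H=p^{o(1)}\sum_{k=1}^pp^{-\varphi(r\omega_k)},\qquad \varphi(x)=\max_{1\le q\le2}\{\beta q-xq(q-1)\}, \tag{2.3}$$

and $\varphi(x)<1$ exactly when $x>\varrho(\beta)$.

## 3. Data transformation and the product statistic

We first separate the information on the means from the information on the covariances. From sample $i$ we form independent vectors $\zeta_{i1},\dots,\zeta_{i,2T}$ and $\xi_{i1},\dots,\xi_{iT}$ in one of two ways.

*General construction.* Let $T=\lfloor\sqrt{n\ell}\rfloor$ and $\zeta_{it}=(X_{i,2t-1}-X_{i,2t})/\sqrt2$. From the unused observations form $T$ disjoint groups of size $\lfloor n_i/T\rfloor-4$, and let $\xi_{it}$ be the group means.

*Gaussian construction.* Let $T=\lfloor n/4\rfloor$, and let $\zeta_{i1},\dots,\zeta_{i,3T}$ be orthonormal contrasts of sample $i$. Put $\xi_{it}=\bar X_i+\sqrt{T/n_i}\,(\zeta_{i,2T+t}-\bar\zeta_i)$, where $\bar\zeta_i$ averages the last $T$ contrasts. For Gaussian data the $\xi_{it}$ are IID $N(\mu_i,T\Sigma_i/n_i)$.

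In both cases define

$$R_t=\sqrt{n/n_1}\,\zeta_{1t}-\sqrt{n/n_2}\,\zeta_{2t},\qquad D_t=\sqrt{n/T}\,(\xi_{1t}-\xi_{2t}),\qquad \lambda=\sqrt{\ell/T},\qquad\gamma=\ell/\sqrt T.$$

The *pilot* vectors $R_t$ are IID with mean $0$ and covariance $\Sigma$. The $D_t$ are IID and independent of the pilot. They have mean $\delta/\sqrt T$, and their covariance $\Sigma'$ is a bounded linear combination of $\Sigma_1$ and $\Sigma_2$. With $\tilde D_t=D_t-ED_t$ and unit vectors $u,u_1,u_2,u_3$,

$$\|\Sigma'-\Sigma\|\le C\lambda^2,\qquad E(u^TR_t)^4+E(u^T\tilde D_t)^4\le C,\qquad \Big|E\prod_{i=1}^3u_i^T\tilde D_t\Big|\le C\lambda. \tag{3.1}$$

For the general construction this holds because the groups have size of order $n/T\asymp\lambda^{-2}$. Note that $\gamma^2\asymp(\ell^3/n)^{1/2}$ in the general construction and $\gamma^2\asymp\ell^2/n$ in the Gaussian one.

We next estimate the columns of $\Omega$. Let $\tau=\lceil\ell\rceil$ and $\mathcal W_k=\{l:|l-k|\le\tau\}$. Take a $1/4$-net of the unit sphere of $\mathbb R^{\mathcal W_k}$ with at most $9^{|\mathcal W_k|}$ points. Split $R_1,\dots,R_T$ into $\lceil60\ell\rceil$ equal blocks, discarding any remainder. For $u$ in the net, let $\mathrm{med}(u)$ be the median of the block averages of $(u^TR_t)^2$. Let $\hat A_k$ be a symmetric matrix minimizing $\max_u|u^TAu-\mathrm{med}(u)|$. This is a linear program of size polynomial in $p$.

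Let $\hat u_k=\hat A_k^{-1}e_k/(\hat A_k^{-1})_{kk}$, padded with zeros. If $\hat A_k$ is not positive definite, take $\hat u_k=e_k$. Put

$$\hat\sigma_k^2=\frac1T+\frac1T\sum_{t=T+1}^{2T}\min\{(\hat u_k^TR_t)^2,\sqrt T\},\qquad \hat\omega_k=\hat\sigma_k^{-2},\qquad \hat w_k=\hat\omega_k\hat u_k.$$

For a negative index, the vectors change sign and the scalars are unchanged.

Let $M=\max\{1,\log(1/\gamma)\}$. Let $J=\{j\in\mathcal I:|j|\le k^*\}$, where $k^*\le p$ is the largest integer with $\sum_{j\in J}h(a^2\hat\omega_j)\le M$. This restriction only takes effect where the Oracle power tends to one. The test statistic is

$$F=\sum_{j\in J}\psi(Y_j),\qquad Y_j=\epsilon\prod_{t=1}^T\Big(1+\frac{a\,\hat w_j^TD_t}{\sqrt T}\Big),\qquad \psi(y)=\operatorname{sgn}(y)\log(1+|y|). \tag{3.2}$$

Under $H_0$ and given the pilot, each $Y_j$ has mean exactly $\epsilon$, whatever the noise law and the error in $\hat w_j$. This keeps small errors from accumulating over the $p$ coordinates.

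To calibrate the test, compute (2.2) on $J$ with $\hat\omega_j$ in place of $\omega_j$. Choose $c_\alpha$ so that $E\,\Phi\{M(F^\circ-c_\alpha)\}=\alpha$ when the $Z_j$ are IID $N(0,1)$. With an independent $Z\sim N(0,1)$,

$$\text{reject }H_0\text{ if}\quad F+Z/M>c_\alpha. \tag{3.3}$$

The test uses $\beta$, $r$ and $\mathcal I$, as the Oracle does. It uses none of the constants in (A2) and (A3).

**THEOREM 2.** *Assume (A1)–(A4) and fix $\alpha\in(0,1)$. Suppose that either*

*(a) $\log p=o(n^{1/3})$ and the general construction is used, or*

*(b) the data are Gaussian, $\log p=o(n^{1/2})$ and the Gaussian construction is used.*

*Then the test (3.3) has size $\alpha+o(1)$ and power at least $\Pi(\alpha)-o(1)$. For Gaussian data its power is $\Pi(\alpha)+o(1)$.*

The noise laws and $(\beta,r)$ may vary with $n$, so the conclusion is uniform in them.

## 4. The effect of precision matrix estimation

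We now show that the rates in Theorem 2 are limits for all tests. Consider two classes of noise laws satisfying (A2) and (A3), with $K_0$ and $1/\varepsilon_0$ fixed and large enough. The class $\mathcal M_G$ consists of Gaussian laws with $\Sigma_1=\Sigma_2$ and unit variances. The class $\mathcal M_B$ consists of laws with independent components bounded by one. Put

$$x_n=(\log p)^2/n\ \text{ for }\mathcal M_G,\qquad x_n=\{(\log p)^3/n\}^{1/2}\ \text{ for }\mathcal M_B.$$

**THEOREM 3.** *Assume (A1) and $\log p=o(n)$. Fix $\alpha\in(0,1)$, $\beta_0\in(1/2,3/4)$ and one of the two classes, and suppose that $x_n\to x\in(0,\infty]$. There are $c>0$ and one-sided alternatives (A4) with $\beta\to\beta_0$ that have the following property. For every sequence of tests with size at most $\alpha+o(1)$ over the class, there is a sequence of noise laws in the class along which:*

*(a) if $x<\infty$, the power is at most $\Pi(\alpha)-c$ for large $n$;*

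*(b) if $x=\infty$, the power is at most $\alpha+o(1)$, although $\log H\ge cx_n$ and hence $\Pi(\alpha)\to1$.*

The tests in Theorem 3 may know $(\beta,r)$. Theorem 1(c) applies to the examples in the proof. Hence the factor $e^{cx_n}$ in (b) corresponds to raising $r$ by order $(\log p)/n$ for $\mathcal M_G$, and by order $\sqrt{(\log p)/n}$ for $\mathcal M_B$. In $\mathcal M_G$ the variances are known, so the loss is due to the unknown correlations alone.

## 5. Multi-level tests

When $(\beta,r)$ is unknown we search over a grid. Let $s$ run over the powers of two in $[p^{1-\beta_2}/2,\,p^{1-\beta_1}]$. Let $a$ run over the positive multiples of $\ell^{-1/2}$ up to $\sqrt{2r_1\ell}$. The grid has $O(\ell^2)$ points, and we always use the two-sided $\mathcal I$.

The *multi-level product test* rejects if (3.3), with the general construction and $\alpha=\ell^{-3}$, rejects at some grid point.

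For Gaussian data in higher dimension we Studentize. Use the Gaussian construction with $\hat\sigma_k^2=T^{-1}\sum_{t=T+1}^{2T}(\hat u_k^TR_t)^2$. Let $t_j$ be Student's statistic of $\hat u_j^TD_1,\dots,\hat u_j^TD_T$. With $\pi(y)=|y|/(1+|y|)$, put

$$g_j=\pi\{\epsilon\exp(a\hat\omega_j^{1/2}t_j-a^2\hat\omega_j/2)\},\qquad G=\sum_{j\in\mathcal I}(g_j-E_0g_j),\qquad \sigma_G^2=\sum_{j\in\mathcal I}E_0g_j^2.$$

Here $E_0$ integrates $t_j$ against Student's law with $T-1$ degrees of freedom. The *multi-level Studentized test* rejects if $G>\ell^3(1+\sigma_G)$ at some grid point.

**THEOREM 4.** *Assume (A1)–(A4).*

*(a) If $\log p=n^{o(1)}$ and $H/\log\log p\to\infty$, the sum of type I and II errors of the multi-level product test tends to zero.*

*(b) Suppose the data are Gaussian and $\log p=o(n)$. There is $C_0$, depending only on the constants in (A1)–(A4), such that the sum of errors of the multi-level Studentized test tends to zero whenever*

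$$\log H\ge C_0\{(\log p)^2/n+\log\log p\}.$$

Part (a) covers $p=n^{1/\theta}$. By (2.3), it gives consistency for every fixed $r>\varrho(\beta)/\underline\omega$ in the prescribed range, where CLZ require $r>\varrho_{\nu,\theta}(\beta)/\underline\omega$. It comes within a factor $\log\log p$ of the Oracle's necessary condition $H\to\infty$.

Part (b) matches Theorem 3(b) when $(\log p)^2/n\ge\log\log p$. In that range, the worst-case value of $\log H$ needed for Gaussian data has exact order $(\log p)^2/n$.

## 6. Extension to ANOVA tests

Consider $H_0^*:\mu_1=\dots=\mu_m$ for a fixed $m$. Let $n_{l(l+1)}=n_ln_{l+1}/(n_l+n_{l+1})$ and $n=\min_ln_{l(l+1)}$. As in CLZ, let $\delta$ have the entry $n_{l(l+1)}^{1/2}(\mu_{lk}-\mu_{l+1,k})$ in position $(k-1)(m-1)+l$. Then $\delta=\sum_i\sqrt{n_i}\,\mu_i\otimes q_i$ for known vectors $q_i\in\mathbb R^{m-1}$. Define

$$\Sigma=\sum_i\Sigma_i\otimes q_iq_i^T,\qquad R_t=\sum_i\zeta_{it}\otimes q_i,\qquad D_t=\sum_i\sqrt{n_i/T}\,\xi_{it}\otimes q_i.$$

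**THEOREM 5.** *Suppose that all $n_i$ have the same order, $p\ge n\to\infty$, the $m$ samples satisfy (A2) and (A3), and $\delta$ satisfies (A4) in dimension $(m-1)p$. Then Theorems 1, 2 and 4 hold for $H_0^*$, with $(m-1)p$ in place of $p$.*

## 7. Discussion

When $p$ is polynomial in $n$, estimating a bandable precision matrix costs no asymptotic power. In the worst case a cost first appears at $\log p\asymp n^{1/2}$ for Gaussian data, and at $\log p\asymp n^{1/3}$ when skewed data are allowed.

Our lower bounds use positive signals with $\beta<3/4$, and other alternatives may have different thresholds. For non-Gaussian data beyond $n^{1/3}$ we have no upper bound to match Theorem 3(b). We have not shown that the factor $\log\log p$ in Theorem 4(a) is necessary. The tests were designed for the asymptotic theory, and we have not studied their finite-sample behavior.

## APPENDIX: TECHNICAL DETAILS

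Positive constants $c,C$ may change from line to line, and $n$ is large. Write $\omega_{jj'}=e_j^T\Omega e_{j'}$, $h_j=h(a^2\omega_j)$ and $\hat h_j=h(a^2\hat\omega_j)$. Let $H_J$ and $\hat H_J$ be the sums of $h_j$ and $\hat h_j$ over $J$. We often use $p^c\le s\le p^{1/2-c}$ and $M\le\ell$.

The matrix $\Sigma$ satisfies (A3). By Jaffard's (1990) theorem, its inverse then satisfies $|\omega_{kl}|\le C(1+|k-l|)^{-1-\nu}$; see Hall and Jin (2010), Section 3.2.

### A.1. Preliminaries

**LEMMA 1.** *(i) $h(v)=\epsilon E\pi\{e^vY(v)\}$, $\epsilon^2/2\le h\le\epsilon$ and $0\le h'\le h$.*

*(ii) $c(1+\sqrt v)^{-1}\bar h(v)\le h(v)\le\bar h(v)$, where $\bar h(v)=\min_{1\le q\le2}\epsilon^qe^{vq(q-1)/2}$.*

*(iii) The Hellinger affinity of the reference experiment on $J$ lies between $e^{-CH_J-o(1)}$ and $e^{-cH_J+o(1)}$. Its best type II error at any level $\alpha$ is at most $2\alpha^{-1/2}e^{-cH_J}$.*

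*Proof.* Write $Y=Y(v)$.

(i) The identity follows by tilting, and it gives $h\le\epsilon$. The heat equation gives $h'=E\{Y^2/(1+Y)^3\}$, and $h(0)=\epsilon^2/(1+\epsilon)$.

(ii) We have $\min(y,y^2)/2\le y^2/(1+y)\le y^q$ for $1\le q\le 2$. With $b=\sqrt v$ and $z=b/2+b^{-1}\log(1/\epsilon)$,

$$E\min(Y,Y^2)=\epsilon\Phi(b-z)+\epsilon^2e^v\Phi(z-2b).$$

If $z\le b$, compare with $q=1$. If $z\ge2b$, compare with $q=2$. Otherwise $q=z/b$ gives $\bar h\le e^{-z^2/2}$, and the first term is at least $ce^{-z^2/2}/(1+b)$.

(iii) One minus the affinity of a single coordinate is of order $E\{(Y-\epsilon)^2/(1+Y)\}$. This lies between $h/2-\epsilon^2$ and $h+\epsilon^2$. For the last claim, reject when the likelihood ratio exceeds $1/\alpha$. ∎

We also use three standard facts.

**(F1)** If $Q$ is the null quantile function of the log likelihood ratio, the best type II error at level $\alpha$ is $\int_0^{1-\alpha}\min\{e^{Q(t)},1/\alpha\}\,dt$. For fixed $\alpha$, this functional is monotone in $Q$ and uniformly continuous in the Lévy metric.

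**(F2)** Suppose the likelihood ratio is $\prod_b(1+\phi_b)$, with the $\phi_b$ independent under the null. Suppose $\sum|E\phi_b|\to0$, $\sum E\phi_b^2\to\sigma^2<\infty$, and $\sum E|\phi_b|^q\to0$ for some $q>2$. Then its logarithm tends in law to $N(-\sigma^2/2,\sigma^2)$, and the best power tends to $\Phi(\sigma-z_\alpha)$.

**(F3)** Up to $O(s^2/p)$ in total variation, the signal set in (A4) consists of $s$ independent uniform draws from $\mathcal I$. To the same accuracy, the Bernoulli signal set consists of a Poisson($s$) number of draws. Suppose that one extra draw changes a rejection probability by at most $d_1$. Then the two priors give rejection probabilities within $O(s^2/p)+\sqrt s\,d_1$. If signals act as additive shifts, convexity lets us take for $d_1$ the total variation distance between zero draws and one draw.

**LEMMA 2.** *Let $\sigma_k^2=\hat u_k^T\Sigma\hat u_k$.*

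*(i) If $\lambda\to0$, then with probability tending to one, both $\|\hat u_k-\Omega e_k/\omega_k\|^2$ and $\sigma_k^2-1/\omega_k$ lie in $[0,C(\lambda^2+\ell^{-1-2\nu})]$ for all $k$.*

*(ii) If $\gamma\to0$, there are a pilot event $\mathcal G$ with $P(\mathcal G)\to1$ and pilot variables $\eta_k$ such that, on $\mathcal G$, $\max_k\|\hat w_k-\Omega e_k\|=o(1)$ and*

$$\gamma\le\eta_k\le C\ell\gamma,\qquad a^2|\hat w_k^T\Sigma'\hat w_k-\hat\omega_k|\le\eta_k,\qquad a^2|\hat\omega_k-\omega_k|\le\eta_k+C\ell^{-2\nu}.$$

*(iii) If $\gamma\to0$, then $H_J\le2M$ and $\hat H_J\ge\min(M,H)/2$ with probability tending to one. For each fixed $C'$,*

$$\sum_{j\in J}(1+\eta_j/\gamma)e^{C'\eta_j}\hat h_j=O_p(M).$$

*If also $H=O(1)$, then $P(J=\mathcal I)\to1$ and $\sum_ja^2|\hat\omega_j-\omega_j|\max(h_j,\hat h_j)=o_p(1)$.*

*Proof.* (i) By Chebyshev's inequality, a block average misses $u^T\Sigma u$ by more than $C\lambda$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-60\ell/8}$. There are $O(p^{5.4})$ pairs $(k,u)$. The norm of a symmetric matrix is at most twice the largest modulus of its quadratic form on the net. So, with probability tending to one, every $\hat A_k$ is within $C\lambda$ of the corresponding submatrix of $\Sigma$.

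Hence $\hat u_k$ is within $C\lambda$ of the minimizer $u_k$ of $u^T\Sigma u$ among vectors supported on $\mathcal W_k$ with $k$th entry one. Let $u^*=\Omega e_k/\omega_k$. Every $u$ with $k$th entry one satisfies

$$u^T\Sigma u=1/\omega_k+(u-u^*)^T\Sigma(u-u^*).$$

Comparing $u_k$ with the restriction of $u^*$ to $\mathcal W_k$ gives $\|u_k-u^*\|^2\le C\tau^{-1-2\nu}$. This proves (i).

(ii) Condition on $R_1,\dots,R_T$ in the event of (i). The summands of $\hat\sigma_k^2$ lie in $[0,\sqrt T]$, have bounded variance, and have bias $O(T^{-1/2})$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$E\exp(\sqrt T|\hat\sigma_k^2-\sigma_k^2|)\le C.$$

Let $\mathcal G$ be the event that (i) holds and $\max_k|\hat\sigma_k^2-\sigma_k^2|\le2\gamma$. A union bound gives $P(\mathcal G)\to1$. The stated bounds hold with $\eta_k=C\gamma(1+\sqrt T|\hat\sigma_k^2-\sigma_k^2|)$. Moreover $E(1_{\mathcal G}\eta_ke^{C'\eta_k})=O(\gamma)$ uniformly in $k$.

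(iii) Define a nonrandom set $\bar J$ in the same way as $J$, using $h_j$ and $2M$. On $\mathcal G$, Lemma 1(i) gives $\hat h_j\le Ce^{\eta_j}h_j$ and

$$|\hat h_j-h_j|\le a^2|\hat\omega_j-\omega_j|\max(h_j,\hat h_j).$$

The right side has mean $o(h_j)$ on $\mathcal G$, so $\hat H_{\bar J}/H_{\bar J}\to1$ in probability. Each summand is at most $\epsilon$. It follows that $J\subset\bar J$ and $\hat H_J\ge\min(M,H)/2$ with probability tending to one, and that $P(J=\mathcal I)\to1$ if $H=O(1)$. Markov's inequality for sums over $\bar J$ gives the remaining claims. ∎

### A.2. A replacement lemma

In this subsection $J$ is any finite set. Let $x_1,\dots,x_T$ be IID vectors indexed by $J$, with $Ex_{tj}=m_j/T$ and covariance $\Gamma/T$. Assume that their standardized linear forms have fourth moments at most $C$ and mixed third moments at most $C\lambda$ in modulus. Let $m_j=0$ outside a set $S$.

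Let the variables $\log(1+z_{tj})\sim N\{(m_j-v_j/2)/T,\ v_j/T\}$ be independent of each other and of the $x_t$. Assume $\gamma\le1$, that $|m_j|,v_j,\Gamma_{jj}\le C\ell$, and that $\eta_j\ge\max(\gamma,|\Gamma_{jj}-v_j|)$. Define

$$Y_j^{(t)}=\epsilon\prod_{u\le t}(1+x_{uj})\prod_{u>t}(1+z_{uj}),\qquad F^{(t)}=\sum_j\psi(Y_j^{(t)}).$$

Let $y_{tj}$ be $Y_j^{(t)}$ with its $t$th factor omitted. Put $\chi_j=\pi$ for $j\in S$ and $\chi_j=\pi^2$ otherwise. Finally, let

$$\bar\chi_j=E\chi_j(Y_j^{(0)}),\qquad \kappa=\max_j\sum_{j'}|\Gamma_{jj'}|,\qquad U_t=\sum_{j\ne j'}|\Gamma_{jj'}|\pi(y_{tj})\pi(y_{tj'}).$$

**LEMMA 3.** *We have $E\chi_j(y_{tj})\le2e^{C\eta_j}\bar\chi_j$. If $f$ and its first four derivatives are bounded by one, then*

$$|Ef(F^{(T)})-Ef(F^{(0)})|\le C\Big\{\gamma^{1/5}+\sum_j(\gamma^{1/5}+\eta_j)e^{C\eta_j}\bar\chi_j+(1+\kappa)\max_tEU_t\Big\}.$$

*Proof.* *Step 1: a supermartingale.* Note that $\lambda^4=\gamma^2/T$. The first two moments of $x_{tj}$ and $z_{tj}$ are $O(\lambda^2)$, and their third and fourth moments are $O(\lambda^4)$. Their means differ by $O(\lambda^4)$ and vanish outside $S$. Their second moments differ by $O(\eta_j/T)$.

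For $x>-1$ we have $\pi(y(1+x))=\pi(y)(1+x)/\{1+\pi(y)x\}$. For all $x$ we have $\pi(y(1+x))\le\pi(y)(1+|x|)$. Hence, for all real $x$ and $y$,

$$\chi_j(y(1+x))=\chi_j(y)\{1+c_1x+c_2x^2+c_3x^3+O(x^4)\},$$

with bounded coefficients $c_i=c_i(y)$. It follows that

$$\chi_j(y)\le2E\chi_j(y(1+z_{tj})),\qquad E\chi_j(y(1+x_{tj}))\le e^{C\eta_j/T}E\chi_j(y(1+z_{tj})). \tag{A.1}$$

Iterating proves the first claim. With $\mathcal F_t=\sigma(x_1,\dots,x_t)$, (A.1) also shows that

$$\bar V_t=\sum_je^{C\eta_j(1-t/T)}E\{\chi_j(Y_j^{(t)})\mid\mathcal F_t\}$$

is a nonnegative supermartingale. Let $K=\gamma^{-1/5}$ and $\varsigma=T\wedge\min\{t\ge0:\bar V_t>K\}$. Then $P(\varsigma<T)\le\bar V_0/K$.

*Step 2: one replacement.* Fix $t$ and condition on the $y_j=y_{tj}$. Write $\pi_j=\pi(y_j)$, $s_j=\operatorname{sgn}(y_j)$ and $V=\sum_j\chi_j(y_j)$, so that $\sum_j\pi_j^2\le V$. For a vector $x$, put

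$$A=\sum_js_j\pi_jx_j,\quad Q=\sum_js_j\pi_j^2x_j^2,\quad Q'=\sum_js_j\pi_j^3x_j^3,\quad \Theta^4=A^4+(1+V)\sum_j\pi_j^2x_j^4.$$

Hölder's inequality gives $|A|\le\Theta$, $|Q|\le\Theta^2$ and $|Q'|\le\Theta^3$. We claim that

$$f\Big(\sum_j\psi(y_j(1+x_j))\Big)=f+f'\cdot\Big(A-\frac Q2+\frac{Q'}3\Big)+\frac{f''}2(A^2-AQ)+\frac{f'''}6A^3+O(\Theta^4), \tag{A.2}$$

where $f$ and its derivatives on the right are evaluated at $\sum_j\psi(y_j)$.

If $\Theta^4\ge1/64$, then (A.2) holds by boundedness. Otherwise each $j$ has $|x_j|\le1/2$ or $|y_j|\le1$. If $|x_j|\le1/2$, the increment of $\psi$ is $s_j\log(1+\pi_jx_j)$. If $|y_j|\le1$ and $|x_j|>1/2$, it is $s_j\pi_jx_j+O(\pi_j^2x_j^2)$, because $\psi'$ is Lipschitz. In both cases it equals

$$s_j(\pi_jx_j-\pi_j^2x_j^2/2+\pi_j^3x_j^3/3)+O(\pi_j^2x_j^4).$$

Summing over $j$ and expanding $f$ proves (A.2).

Now compare $x=x_t$ with $x=z_t$. Under either law, $|EA|\le C\lambda^2V$ and $\operatorname{Var}A\le C\lambda^2(V+U_t)$. The two means of $A$ differ by $O(\lambda^4V)$. The two means of $Q$, and the two variances of $A$, differ by at most $C\{\sum_j\eta_j\chi_j(y_j)+U_t\}/T$. Each of $Q'$, $AQ$, $A^3$ and $\Theta^4$ has mean $O[\lambda^4\{(1+V)^4+U_t^2\}]$. For $x_t$ this uses the assumption on linear forms, and for $z_t$ it uses independence. So the two conditional means of (A.2) differ by at most

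$$\frac CT\Big\{\sum_j\eta_j\chi_j(y_j)+U_t+\gamma(1+V)^4+\gamma U_t^2\Big\}. \tag{A.3}$$

*Step 3: summation.* The event $\{\varsigma\ge t\}$ lies in $\mathcal F_{t-1}$. On it, (A.1) gives $E(V\mid\mathcal F_{t-1})\le2K$. Given $\mathcal F_{t-1}$, the $y_{tj}$ are independent. Since $\chi_j\le1$ and $U_t\le\kappa V$, on this event

$$E\{(1+V)^4\mid\mathcal F_{t-1}\}\le CK^4,\qquad E(U_t^2\mid\mathcal F_{t-1})\le\kappa(2+2K)E(U_t\mid\mathcal F_{t-1}).$$

Multiply (A.3) by $1(\varsigma\ge t)$, take expectations and sum over $t$. This bounds $|Ef(F^{(\varsigma)})-Ef(F^{(0)})|$. Adding $2P(\varsigma<T)$ gives the result. ∎

**LEMMA 4.** *Let $J\subset\mathcal I$. Suppose that $\Gamma_{jj'}=a^2\omega_{jj'}+o(\ell)$ and $v_j=a^2\omega_j+o(\ell)$ uniformly. For distinct $j,j'\notin S$,*

$$E\pi(y_{tj})\le p^{o(1)}\epsilon,\qquad E\pi(y_{tj})\pi(y_{tj'})\le p^{-c}\{h(v_j)+h(v_{j'})+p^{-1}\}.$$

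*Proof.* Let $b,b'\in[0,1]$. Taylor expansion near zero and quadratic growth elsewhere give

$$E|1+x_{tj}|^b|1+x_{tj'}|^{b'}=1+\frac{b(b-1)\Gamma_{jj}+b'(b'-1)\Gamma_{j'j'}+2bb'\Gamma_{jj'}}{2T}+O(\lambda^3).$$

The same holds for $z_t$, with $v_j,v_{j'}$ and no cross term. Also $T\lambda^3=o(\ell)$ and $\pi(y)\le|y|^b$. Taking $(b,b')=(1,0)$ gives the first claim.

For the second, let $2b$ and $2b'$ be the minimizers in $\bar h(a^2\omega_j)$ and $\bar h(a^2\omega_{j'})$. Multiplying the factors gives the bound

$$p^{o(1)}\{\bar h(a^2\omega_j)\bar h(a^2\omega_{j'})\}^{1/2}\exp\Big[-\frac{a^2}2\{b^2\omega_j+b'^2\omega_{j'}-2bb'(\omega_{jj'})_+\}\Big].$$

Since $\Omega\succeq\varepsilon_0I$ and $b,b'\ge1/2$, the last expression in braces is at least $\varepsilon_0/2$. Fix a small $c_0>0$. If $a^2\ge c_0\ell$, the exponential is at most $p^{-c}$ and Lemma 1 gives the claim. If $a^2<c_0\ell$, both values of $\bar h$ are at most $\epsilon^2e^{a^2/\varepsilon_0}\le p^{-1-c}$. ∎

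### A.3. Size and power given the pilot

**PROPOSITION 1.** *Let $\gamma\to0$, and build the test (3.3) from $(a,s)$ at any levels $\alpha=\alpha_n\in(0,1)$. Put*

$$\mathcal E=\gamma^{1/5}+p^{-c}+\sum_{j\in J}(\gamma^{1/5}+\eta_j)e^{C\eta_j}\hat h_j.$$

*(i) Under $H_0$ and on $\mathcal G$, $|P(\text{reject}\mid\text{pilot})-\alpha|\le CM^4\mathcal E$. Moreover $M^4\mathcal E=o_p(1)$.*

*(ii) Suppose that $\delta$ is independent of the noise and has $s^*\in[s,2s]$ uniformly located signals of modulus $a^*\in[a,a+\ell^{-1/2}]$, with any signs allowed by $\mathcal I$. Then $P(\text{reject}\mid\text{pilot})\ge\hat\Pi^\circ(\alpha)-o_p(1)$. Here $\hat\Pi^\circ$ is the best power in the reference experiment on $J$ with parameters $\hat\omega_j$.*

*Proof.* Condition on a pilot in $\mathcal G$. Take $x_{tj}=a\hat w_j^TD_t/\sqrt T$, $v_j=a^2\hat\omega_j$ and $f(x)=\Phi\{M(x-c_\alpha)\}$. The rejection probability is $Ef(F)$, and the first four derivatives of $f$ are $O(M^4)$. By (3.1) and Lemma 2, Lemmas 3 and 4 apply. The $\hat w_j$ are bounded and banded, so $\kappa\le C\ell^3$.

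(i) Here $S=\emptyset$ and $\bar\chi_j\le\hat h_j$. Lemma 4 gives $EU_t\le\kappa p^{-c}(2M+2)$. Also $F^{(0)}$ has the law used for calibration. Lemma 3 gives the bound, and Lemma 2(iii) gives $M^4\mathcal E=O_p(M^5\gamma^{1/5})+o(1)=o_p(1)$.

(ii) Let $S\subset\mathcal I$ be the signal set. Then $P(j\in S)\le4\epsilon$, and $P(j,j'\in S)\le16\epsilon^2$ for $j\ne j'$. Except with probability $O(s^2\tau/p)$, the signal locations are more than $2\tau$ apart, and we assume this. Let $\mathcal N$ be the set of $j\in J\setminus S$ located within $\tau$ of a signal.

*Indices outside $\mathcal N$.* For these, $m_j=aa^*\hat\omega_j1(j\in S)$. Apply Lemma 3 on $J\setminus\mathcal N$, given $S$. For $j\in S$, Lemma 1(i) gives $\bar\chi_j\le C\hat h_j/\epsilon$. So the average of $\bar\chi_j$ over the random set $S$ is at most $C\hat h_j$.

In $EU_t$, pairs with no signal are bounded as in (i). Pairs with one signal contribute at most $Cs\kappa p^{o(1)}\epsilon$, by Lemma 4. Pairs with two signals contribute at most $Cp\kappa\epsilon^2$ on average. The average replacement error is therefore $O(M^4\mathcal E)$.

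*Indices in $\mathcal N$.* Restoring these indices in the reference statistic changes $Ef$ by at most $M|\mathcal N|\epsilon=o(1)$. Since $f$ is increasing, restoring them in $F$ lowers $Ef$ by at most $CM\sum_{j\in\mathcal N}E\{\pi(Y_j);Y_j<0\}$. Let $b_{ij}$ denote this expectation when $i$ is the signal near $j$.

A negative product has a factor with $|x_{tj}|>1$, and $T\,E(1+|x_{1j}|;|x_{1j}|>1)\le C\gamma^2$. Apply the first claim of Lemma 3 to the single index $j$, with $\chi_j=\pi$ and $v=a^2\hat w_j^T\Sigma\hat w_j$. This gives

$$b_{ij}\le C\gamma^2E\pi\{e^{m_j}Y(v)\},\qquad m_j=a^2\hat w_j^Te_i+O(1).$$

For $X\sim N(0,\Sigma)$, put $Y'=\epsilon\exp(ae_i^T\Omega X-a^2\omega_i/2)$ and $Y''=\epsilon\exp(a\hat w_j^TX-v/2)$. A change of measure gives $\epsilon b_{ij}\le C\gamma^2E\{Y'\pi(Y'')\}$. Now $y\pi(y')\le\min\{y\pi(y)+y'\pi(y'),\,yy'\}$ for $y,y'\ge0$. Therefore

$$\epsilon b_{ij}\le C\gamma^2\min\{h_i+e^{C\eta_j}\hat h_j,\ p^{o(1)}\epsilon^2e^{a^2\omega_{ij}}\}.$$

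For a small $c_0$, use the second bound when $|\omega_{ij}|\le c_0$. These $O(p\tau)$ pairs contribute $O(p^{-c})$. Each index belongs to boundedly many other pairs, because $\sum_j\omega_{ij}^2\le C$. By the first bound and Lemma 2(iii), those pairs contribute $O_p(\gamma^2M)$. The average loss from $\mathcal N$ is thus $O_p(\gamma^2M^2)+o(1)=o_p(1)$.

*The reference statistic.* It remains to bound $Ef(F^\circ)$ from below when the signal set is $S$. This mean does not depend on the signs, and it increases with $a^*$ and $s^*$. So we may take $(a^*,s^*)=(a,s)$ and the signs of (A4). One extra draw changes the mean by at most $CM|\mathcal I|^{-1}\sum_{j\in J}\hat h_j/\epsilon\le CM^2/s$. By (F3) we may pass to the Bernoulli prior.

In the reference experiment, the test $F^\circ+Z/M>c_\alpha$ has size $\alpha$. Let $\Lambda$ be the likelihood ratio, and let $k$ be its value at $F^\circ=c_\alpha$. By the Neyman–Pearson argument, the power of this test falls short of $\hat\Pi^\circ(\alpha)$ by at most

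$$E_0\{|\Lambda-k|;\ |F^\circ-c_\alpha|\le|Z|/M\}\le E(e^{|Z|/M}-1)=o(1).\qquad∎$$

### A.4. Proofs of Theorems 1 and 2

By passing to subsequences, we may assume that $H$ converges in $[0,\infty]$. In both cases of Theorem 2 we have $\gamma\to0$, so Proposition 1(i) gives the size.

*The test has power at least $\Pi^\circ(\alpha)-o(1)$.* If $H\to\infty$, Lemmas 1(iii) and 2(iii) give $\hat\Pi^\circ(\alpha)\to1$ in probability. Suppose $H=O(1)$. Under the reference null, the derivative of $Ef(F^\circ)$ with respect to $a^2\omega_j$ is

$$\tfrac12E\{(f''-f')(F^\circ)\,\pi(Y_j^\circ)^2\},$$

which is $O(h_j)$ for smooth $f$ with bounded derivatives. By Lemma 2(iii), the Lévy distance between the null laws of $F^\circ$ for $\omega$ and for $\hat\omega$ is $o_p(1)$. By (F1), $\hat\Pi^\circ(\alpha)=\Pi^\circ(\alpha)+o_p(1)$. Proposition 1(ii) gives the claim in both cases.

*Proof that $\Pi\ge\Pi^\circ-o(1)$.* Apply the test to Gaussian samples with $n_1=n_2=p$ and $\Sigma_1=\Sigma_2=\Sigma$. The test is invariant under a common shift, so its power is at most $\Pi(\alpha+o(1))$. By concavity this is $\Pi(\alpha)+o(1)$.

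*Proof that $\Pi\le\Pi^\circ+o(1)$.* We may assume $H=O(1)$. For $X\sim N(0,\Sigma)$, let $Y_j^X=\epsilon\exp(ae_j^T\Omega X-a^2\omega_j/2)$ and $\pi_j=\pi(Y_j^X)$.

The total variation distance between zero draws and one draw is $(2s)^{-1}E|\sum_j(Y_j^X-\epsilon)|$. Write $Y_j^X=\pi_j+Y_j^X\pi_j$. The second terms have total mean $H$. The Gaussian Poincaré inequality gives $\operatorname{Var}(\sum_j\pi_j)\le C\ell H$. So this distance is $O(\sqrt\ell/s)$, and by (F3) we may use the Bernoulli prior $\delta=a\sum_jB_je_j$.

The likelihood ratio is then

$$\Lambda=\prod_j\frac{1+Y_j^X}{1+\epsilon}\cdot E^*\exp\Big(-\frac{a^2}2\sum_{j\ne j'}B_jB_{j'}\omega_{jj'}\Big),$$

where under $E^*$ the $B_j$ are independent Bernoulli($\pi_j$). By Jensen's inequality,

$$\log\Lambda\ge F^X-|\mathcal I|\log(1+\epsilon)-U/2,$$

with $F^X=\sum_j\log(1+Y_j^X)$ and $U=a^2\sum_{j\ne j'}|\omega_{jj'}|\pi_j\pi_{j'}$.

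Apply Lemmas 3 and 4 to $x_{tj}=ae_j^T\Omega D_t/\sqrt T$ with IID $D_t\sim N(0,\Sigma)$, $v_j=a^2\omega_j$ and $\eta_j=\gamma$. Let $T\to\infty$ with $p$ fixed; the constants do not depend on $T$. The products converge jointly in law to $(Y_j^X)$. Hence $EU\le p^{-c}$, and $|Ef(F^X)-Ef(F^\circ)|\le p^{-c}$ for all $f$ as in Lemma 3. Now (F1) gives $1-\Pi(\alpha)\ge1-\Pi^\circ(\alpha)-o(1)$.

This proves Theorem 1(a) and the power bound in Theorem 2. For Gaussian data, shift invariance gives the reverse bound.

Theorem 1(b) follows from (a) and Lemma 1(iii), because the minimal sum of errors is $\inf_\alpha\{\alpha+1-\Pi(\alpha)\}$ and the power functions are monotone.

Under the condition of Theorem 1(c), there is $q\in(2,3)$ with $E(Y_j^\circ)^q\le p^{-c}E(Y_j^\circ)^2$ for all $j$. Since $0\le y^2-y^2/(1+y)\le y^q$, the formula for $H$ follows. The power formula follows from (F2) with $\phi_j=(Y_j^\circ-\epsilon)/(1+\epsilon)$, or from Lemma 1(iii) if $H\to\infty$. ∎

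### A.5. Proof of Theorem 3

Let $N=n_1+n_2$. For each class we draw the noise law at random, independently of $\delta$. The data then split into independent units. With Bernoulli signals, and up to $o(1)$ in total variation, the likelihood ratio of the two mixtures is $\prod_b(1+\phi_b)$. Put

$$\bar H=p\epsilon^2Ee^{a^2\omega_k},\qquad \vartheta=\sum_bE\phi_b^2\big/\bar H.$$

The ratio $\vartheta$ will not depend on $\epsilon$. We shall arrange that the largest possible value of $a^2\omega_k$ is $\{2\beta_0-1+o(1)\}\ell$, that $H/\bar H\to1$ in probability, and that

$$\limsup\vartheta<1\ \text{ if }x<\infty,\qquad \vartheta\le Ce^{-cx_n}\ \text{ if }x=\infty, \tag{A.4}$$

$$\sum_bE|\phi_b|^q\le\epsilon^qp^{1+(\beta_0-1/2)q(q-1)+o(1)}\qquad\text{for }2\le q\le3. \tag{A.5}$$

These facts suffice. Choose the integer $s$ so that $\bar H\to1$ if $x<\infty$, and $\bar H\sim e^{cx_n/2}$ if $x=\infty$. Since $x_n=o(\ell)$, we have $\beta\to\beta_0$. As $\beta_0<3/4$, Theorem 1(c) applies, and (A.5) tends to zero for $q$ slightly above $2$.

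One draw has total variation effect $O(1/s)$, since $\sum_bE\phi_b^2=O(1)$. So (F3) lets us return to (A4). By (F2), the average power of any test of size $\alpha+o(1)$ is at most $\Phi\{(\vartheta\bar H)^{1/2}-z_\alpha\}+o(1)$. The Oracle power is $\Phi(\bar H^{1/2}-z_\alpha)+o_p(1)$. Among the noise laws with $H\sim\bar H$, some law has power at most the average plus $o(1)$. This gives both conclusions.

*The Gaussian class.* Take $p$ even; an unpaired last coordinate carries a signal with probability $o(1)$. Let $\Sigma_1=\Sigma_2$ be block diagonal with $2\times2$ correlation blocks. Each block is independently $\Xi_0$ or $\Xi_1$, with equal probabilities. The block $\Xi_\iota$ has correlation $\rho_\iota>0$ and precision diagonal $\omega^{(\iota)}=(1-\rho_\iota^2)^{-1}$. For a small $c_1>0$, set

$$\omega^{(0)}=2,\qquad \omega^{(1)}=2+\Delta,\qquad \Delta=c_1\ell/n,\qquad a^2\omega^{(0)}=(2\beta_0-1)\ell.$$

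Take $\mu_1=\sqrt n\,\delta/n_1$ and $\mu_2=-\sqrt n\,\delta/n_2$. The data are equivalent to $X\sim N(\delta,\Sigma)$ together with $N-1$ independent $N(0,\Sigma)$ vectors. The law of large numbers gives $H/\bar H\to1$.

Consider one block, and write $(X^{(1)},X^{(2)})$ for its part of $X$. Let $f_\iota$ be the null density of all its data under $\Xi_\iota$. Put

$$L_{\iota i}=\exp(ae_i^T\Xi_\iota^{-1}X-a^2\omega^{(\iota)}/2),\qquad L_\iota=L_{\iota1}+L_{\iota2},\qquad \bar L=\frac{f_0L_0+f_1L_1}{f_0+f_1}.$$

The chance that some block has two signals is $O(p\epsilon^2)$, so we may take $\phi_b=\epsilon(\bar L-2)$. Jensen's inequality gives (A.5). Also

$$E\bar L^2=\frac12\int(f_0L_0^2+f_1L_1^2)-\frac12\int\frac{f_0f_1}{f_0+f_1}(L_1-L_0)^2. \tag{A.6}$$

The first term is $\{2+o(1)\}Ee^{a^2\omega_k}$. By symmetry, the subtracted term equals

$$e^{a^2\omega^{(1)}}\tilde E\Big[\frac{f_0}{f_0+f_1}\Big(\frac{L_1-L_0}{L_{11}}\Big)^2;\ X^{(1)}>X^{(2)}\Big].$$

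Under $\tilde E$, the block has covariance $\Xi_1$ and $X$ has mean $2ae_1$.

Suppose $x<\infty$. Then $a^2\Delta$ has a positive finite limit, $N\Delta^2=O(1)$ and $a\Delta\to0$. Under $\tilde E$, we have $X^{(1)}>X^{(2)}$ with probability tending to one, and

$$L_{\iota2}/L_{11}=o_p(1),\qquad \log(L_{01}/L_{11})=-\tfrac32a^2\Delta+o_p(1),\qquad \log(f_0/f_1)=O_p(1).$$

So the subtracted term in (A.6) is at least a fixed fraction of the first term. This gives (A.4).

Suppose $x=\infty$. Then $E\bar L^2\le\int f_0L_0^2+\int f_1^2L_1^2/f_0$. Gaussian integration gives

$$\int f_1^2L_{11}^2/f_0=\{1+O(\Delta^2)\}^N\exp\{a^2e_1^T(2\Xi_0-\Xi_1)^{-1}e_1\}\le\exp(CN\Delta^2+a^2\omega^{(0)}),$$

because $0<2\rho_0-\rho_1<\rho_0$. Hence $\vartheta\le C\exp(CN\Delta^2-a^2\Delta)$. For small $c_1$ this is at most $Ce^{-c\ell^2/n}$.

*The bounded class.* Let $\omega(q)=N/\{nq(1-q)\}$. Define $a$ by $a^2\omega(1/4)=(2\beta_0-1)\ell$, and put $d=a/\sqrt n$. Then $d\to0$, $d=p^{-o(1)}$ and $\ell d\asymp x_n$.

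Use the levels $q_m=1/4+md$, $m\ge0$, that do not exceed $1/2$. Give them probabilities

$$\varpi_m\propto\exp\{-12\ell(q_m-1/3)_+\}.$$

Then $\varpi_0\ge d$, the top level has probability at most $p^{-2+o(1)}$, and $\varpi_m/\varpi_{m+1}\le e^{12\ell d}=p^{o(1)}$.

Each coordinate independently draws a level $q$. Its noise is distributed as $(n_1/N)\{q-\mathrm{Bernoulli}(q)\}$ in the first sample and as $-(n_2/N)\{q-\mathrm{Bernoulli}(q)\}$ in the second. Then $\omega_k=\omega(q)$. The relative variance of $\sum_ke^{a^2\omega_k}$ is at most $1/(p\varpi_0)$, so $H/\bar H\to1$.

Take $\mu_1=(n_1/N)\delta/\sqrt n$ and $\mu_2=-(n_2/N)\delta/\sqrt n$. After rescaling, a coordinate yields $N$ IID copies $V_1,\dots,V_N$ of $q-\mathrm{Bernoulli}(q)$, all shifted by $d$ if it carries a signal. A signal at level $m$ thus has the same support as a null coordinate at level $m+1$. On that support the likelihood ratio of a signal is

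$$\bar L=\frac{\varpi_m}{\varpi_{m+1}}\prod_{i=1}^N\Big\{1+\frac{dV_i}{q_{m+1}(1-q_{m+1})}\Big\},$$

and $\bar L=0$ on the support of level $0$.

The chance that a signal falls on the top level is $o(1/s)$. So we may take $\phi_k=\epsilon(\bar L-1)$, with $\sum_k|E\phi_k|\to0$. Expanding each factor to second order in $d$ gives (A.5). Finally,

$$E\bar L^2\le\sum_m\frac{\varpi_m^2}{\varpi_{m+1}}e^{a^2\omega(q_{m+1})}.$$

If $q_{m+1}\le1/3$, the summand is at most $e^{-c\ell d}\varpi_me^{a^2\omega(q_m)}$. The other summands total at most $p^{-c}\varpi_0e^{a^2\omega(q_0)}$. Hence $\vartheta\le e^{-c\ell d}+p^{-c}$, which gives (A.4). ∎

### A.6. Proofs of Theorems 4 and 5

Let $(a^*,s^*)$ be the true parameters. Since $H\to\infty$, we have $a^*\asymp\sqrt\ell$. Choose a grid point with $a\le a^*\le a+\ell^{-1/2}$ and $s\le s^*\le2s$. Halving $\epsilon$ divides $h$ by at most four. By Lemma 1(i), the two-sided $H$ at this grid point is therefore within constant factors of the true $H$. We use this value below.

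*Theorem 4(a).* Here $\gamma\le n^{-1/5}$ and $M\asymp\log n$, so $M/\log\ell\to\infty$. On $\mathcal G$ we have $\eta_j\le C\ell\gamma$ and $\hat H_J\le M$ at every grid point, so $M^4\mathcal E\le n^{-c}$. By Proposition 1(i), the size is at most

$$P(\mathcal G^c)+C\ell^2(\ell^{-3}+n^{-c})\to0.$$

By Lemma 2(iii), $\hat H_J/\log\ell\to\infty$ in probability at the chosen grid point. Lemma 1(iii) gives $\hat\Pi^\circ(\ell^{-3})\to1$, and Proposition 1(ii) finishes the proof.

*Theorem 4(b).* Let $K_p$ denote a quantity $\exp\{C(\ell^2/n+\log\ell)\}$, where $C$ may increase from line to line. Then $K_p=p^{o(1)}$. We work on the event of Lemma 2(i).

Given the pilot, the correlation matrix of the $\hat u_j^TD_t$ has absolute row sums at most $C\ell^2$. Gebelein's (1941) inequality, in its form for IID bivariate normal pairs, bounds the correlation of functions of the two components by the modulus of the normal correlation. Hence, given the pilot and $\delta$,

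$$\operatorname{Var}G\le C\ell^2\sum_jEg_j^2. \tag{A.7}$$

Under $H_0$ each $t_j$ has exactly Student's law. By Chebyshev's inequality, each grid point rejects with probability $O(\ell^{-4})$. So the size tends to zero.

Student's density is at most $Ce^{Cx^4/T}$ times the normal density. Its mass outside $[-C\sqrt\ell,C\sqrt\ell]$ is at most $p^{-2}$. So $E_0g_j\le K_p\epsilon$ and $\sigma_G^2\le K_p\sum_j\hat h_j+1$.

Next, $T\hat\sigma_k^2/\sigma_k^2$ is chi-squared with $T$ degrees of freedom. With probability tending to one, $\hat\sigma_k^2\ge\sigma_k^2/2$ for all $k$. On that event $\hat h_k\le h_k\exp(C\ell|\hat\sigma_k^2/\sigma_k^2-1|)$, and the right side has mean at most $K_ph_k$. Thus $\sigma_G^2\le K_pH$ with probability tending to one.

Call $j$ typical if $a^2|\hat\omega_j-\omega_j|\le\log K_p$. By Lemma 2(i), each $j$ is typical with probability tending to one, uniformly in $j$. So, with probability tending to one, the typical indices carry at least half of $H$.

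As in Proposition 1, we may assume that the signals are more than $2\tau$ apart. A signal then has $t_j=(Z+a^*/\sigma_j)/\hat s$, where $\hat s$ is independent of $Z$ and $P(\hat s\le1)\ge1/2$. If $j$ is typical, $\hat s\le1$ and $0\le Z\le C\sqrt\ell$, then

$$g_j\ge K_p^{-1}\pi\{\epsilon\exp(a\sqrt{\omega_j}Z+a^2\omega_j/2)\}.$$

The right side increases with $Z$, so Lemma 1(i) gives $Eg_j\ge h_j/(K_p\epsilon)$. The numbers $h_j/\epsilon$ lie in $[0,1]$. By Chebyshev's inequality, their sum over the typical signals is at least $H/4$ with probability tending to one.

Let $\mu_S$ be the sum of $Eg_j$ over all indices located within $\tau$ of a signal. We have shown that $\mu_S\ge H/K_p$. The other $t_j$ have the null law. Hence

$$EG\ge\mu_S-Cs\tau K_p\epsilon=\mu_S-o(1),$$

and (A.7) gives $\operatorname{Var}G\le C\ell^2(K_pH+\mu_S)$. If $H\ge K_p^4$, then $EG$ dominates both the standard deviation and the threshold $\ell^3(1+\sigma_G)$. So the power tends to one. ∎

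*Theorem 5.* Since $m$ is fixed and the $n_i$ are comparable, the eigenvalues of $\sum_iq_iq_i^T$ are bounded away from $0$ and $\infty$. Hence the stacked $\Sigma$ and $\Sigma'$ satisfy (A3) with new constants, and the stacked $R_t$ and $D_t$ satisfy (3.1). The proofs of Theorems 1, 2 and 4 use the samples only through these properties, independence, and normality where it is assumed. For Gaussian data, the means $\sqrt{n_i}\,\mu_i=(\Sigma_i\otimes q_i^T)\Omega\delta$ reduce the likelihood ratio to that of $N(\delta,\Sigma)$, as in Section 2. ∎

## REFERENCES

CAI, T. T., JENG, X. J. and JIN, J. (2011). Optimal detection of heterogeneous and heteroscedastic mixtures. *J. R. Stat. Soc. Ser. B* **73** 629–662.

CAI, T. T., LIU, W. and XIA, Y. (2014). Two-sample test of high dimensional means under dependence. *J. R. Stat. Soc. Ser. B* **76** 349–372.

CHATTERJEE, S. (2006). A generalization of the Lindeberg principle. *Ann. Probab.* **34** 2061–2076.

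CHEN, S. X., LI, J. and ZHONG, P.-S. (2019). Two-sample and ANOVA tests for high dimensional means. *Ann. Statist.* **47** 1443–1474.

CHEN, S. X. and QIN, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.* **38** 808–835.

DELAIGLE, A., HALL, P. and JIN, J. (2011). Robustness and accuracy of methods for high dimensional data analysis based on Student's t-statistic. *J. R. Stat. Soc. Ser. B* **73** 283–301.

DITZHAUS, M. and JANSSEN, A. (2018). Detectability of nonparametric signals: Higher criticism versus likelihood ratio. *Electron. J. Stat.* **12**. arXiv:1709.07264.

DONOHO, D. and JIN, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* **32** 962–994.

DOUKHAN, P. (1994). *Mixing: Properties and Examples*. Springer, New York.

GEBELEIN, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *Z. Angew. Math. Mech.* **21** 364–379.

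HALL, P. and JIN, J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. *Ann. Statist.* **38** 1686–1732.

HE, Y., XU, G., WU, C. and PAN, W. (2021). Asymptotically independent U-statistics in high-dimensional testing. *Ann. Statist.* **49** 154–181.

INGSTER, YU. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* **6** 47–69.

JAFFARD, S. (1990). Propriétés des matrices "bien localisées" près de leur diagonale et quelques applications. *Ann. Inst. H. Poincaré Anal. Non Linéaire* **7** 461–476.

JIN, J. and KE, Z. T. (2016). Rare and weak effects in large-scale inference: Methods and phase diagrams. *Statist. Sinica* **26** 1–34.

LUGOSI, G. and MENDELSON, S. (2019). Mean estimation and regression under heavy-tailed distributions: A survey. *Found. Comput. Math.* **19** 1145–1190.

MUKHERJEE, R. and SEN, S. (2020). On minimax exponents of sparse testing. arXiv:2003.00570.

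QIU, J. (2025). Asymptotics of higher criticism via Gaussian approximation. arXiv:2511.06789.

SCHEFFÉ, H. (1943). On solutions of the Behrens–Fisher problem, based on the t-distribution. *Ann. Math. Stat.* **14** 35–44.

WAUDBY-SMITH, I. and RAMDAS, A. (2024). Estimating means of bounded random variables by betting. *J. R. Stat. Soc. Ser. B* **86** 1–27.

ZHONG, P.-S., CHEN, S. X. and XU, M. (2013). Tests alternative to higher criticism for high-dimensional means under sparsity and column-wise dependence. *Ann. Statist.* **41** 2820–2851.
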